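# Rational approximation of probability functions and the complexity of global optimization under probability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems with $n$ bounded decision variables and joint probability constraints. The random vector is Gaussian, or Student with integer degrees of freedom, and has arbitrary dimension. The random inequalities are polynomial in the decision and in $k$ possibly non-convex quadratic functions of the random vector. For rational data of size $L$, we solve such problems globally and deterministically in time $(L+b)^{O(nk)}$, with tolerance $2^{-b}$ on the cost, the safety levels and the random inequalities. For fixed $n$ and $k$, this is polynomial in the dimension of the uncertainty and in the number of digits. No convexity, transversality or constraint qualification is required. Under the exponential time hypothesis, the exponent $nk$ is optimal up to a constant factor for $n\ge2$ and large $k$. The algorithm rests on an approximation theorem: to the same tolerance, the probability function can be replaced on the whole decision box by one rational function of degree $(L+b)^{O(k)}$.

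**2020 Mathematics Subject Classification** 90C15, 90C60, 41A20.

**Keywords** Probabilistic constraints, global optimization, rational approximation, periods.

# 1 Introduction

A probability constraint asks that finitely many inequalities, involving a decision $x\in\mathbb R^n$ and a random vector $\xi\in\mathbb R^m$, hold together with prescribed probability. Writing

$$\varphi(x):=\mathbb P[g_j(x,\xi)\le 0,\ j\in\mathcal J],\tag{1}$$

the basic problem is

$$\min\ f(x)\quad\text{s.t.}\quad \varphi(x)\ge p,\qquad x\in X:=[-1,1]^n.\tag{2}$$

Van Ackooij and Pérez-Aros [1] study (1) for heterogeneous families. Their main case is that of several non-convex quadratic inequalities, which arises in gas networks, and they point to polynomial inequalities as a case to be explored. They derive subgradient formulae and use them in a local method for (2).

We ask what it costs to solve (2) globally. We consider families of the form

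$$g_j(x,z)=h_j\big(x,q_1(x,z),\dots,q_k(x,z)\big),\tag{3}$$

where the $h_j$ and $q_i$ are polynomials and each $q_i$ has degree at most two in $z$. The choice $g_j=q_j$ gives the quadratic problem [1, (70)] with polynomial data. The choice $k=m$, $q_i=z_i$ gives all polynomial systems.

## 1.1 Relevance of global guarantees

Sample approximations [17] have global guarantees, but their sample size grows as a power of $1/\varepsilon$, where $\varepsilon$ is the tolerance on the safety level. This is costly for small risks, since $\varepsilon$ must be below $1-p$. Convex approximations [18] are safe but generally conservative. Semidefinite hierarchies [14, 16] apply to polynomial data and converge asymptotically. In particular, Lasserre [16] replaces the probability constraint by a polynomial inequality.

Without uncertainty, systems of a fixed number of quadratic constraints can be solved in polynomial time in any dimension [2, 11]. For the evaluation of a single Gaussian probability of such a system, De, Diakonikolas and Servedio [9] give a deterministic algorithm that is polynomial in $m$ at constant accuracy. Lairez, Mezzarobba and Safey El Din [15] compute $b$ digits of the volume of a fixed semialgebraic set in time almost linear in $b$.

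We know of no published algorithm for (2) that is polynomial in both $m$ and $\log(1/\varepsilon)$, even for two decisions and two quadratic inequalities.

## 1.2 Obstacles and contributions

There are three difficulties.

- The function $\varphi$ is an $m$-dimensional integral over a non-convex set.
- It is transcendental and need not be locally Lipschitzian (Example 14). Even if it could be evaluated for free, a grid search would be exponential in the number of digits.
- Cutting $X$ along the singularities of $\varphi$ by a cylindrical decomposition leads to bounds that are doubly exponential in $n$.

We avoid cutting $X$ altogether. Let $\varepsilon=2^{-b}$ and

$$\varphi_\varepsilon(x):=\mathbb P[g_j(x,\xi)\le\varepsilon,\ j\in\mathcal J].$$

For rational data of size $L$ and Gaussian or Student $\xi$, as specified in Assumption 1, we prove the following.

1. There is a rational function $R$ of degree $(L+b)^{O(k)}$ with $\varphi-\varepsilon\le R\le\varphi_\varepsilon+\varepsilon$ on $X$ (Theorem 9).
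2. Problem (2) can be solved globally, to tolerance $\varepsilon$, in time $(L+b)^{O(nk)}$ (Theorem 10).
3. For large $k$, the first exponent has the optimal order. Under the exponential time hypothesis, so does the second for $n\ge2$ (Theorem 13).

If the polynomials $g_j(x,\cdot)$ stay quantitatively away from the zero polynomial, $\varphi_\varepsilon$ can be replaced by $\varphi$ (Corollary 11).

The proof first reduces $\varphi$ to a rational integral in $O(k)$ variables. This integral is read off from the terminal value of a linear differential system whose coefficients are polynomial in $x$. The singular points of the system move with $x$ and may cross the integration interval, but the solution we need is holomorphic there. We therefore discretize on a mesh independent of $x$ and solve by least squares, which gives a rational function of $x$. Hodge theory shows that the scheme is stable uniformly in $x$.

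Several ingredients are borrowed. Fast rational approximation of singular functions goes back to Newman [19], and Fourier inversion for quadratic forms is classical [12]. The differential system comes from Griffiths–Dwork reduction [10, 4]. Such systems are used for volumes in [15], and deformation from a Fermat hypersurface is used for periods in [23]. The variation of the Hodge norm is used to study Abelian integrals in [25]. Our contribution is the uniform rational construction and the matching complexity bounds.

## 1.3 Organisation of the paper

Section 2 fixes the model and states the geometric results that we use. Section 3 removes the dimension $m$ from the integral. Section 4 constructs the rational approximation and contains the main theorems. Section 5 proves the lower bounds, and Section 6 gives examples.

# 2 Background material

## 2.1 Notation

Time means bit operations, and implied constants are absolute unless stated otherwise. The Euclidean norm is $|\cdot|$.

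▶ **Assumption 1.** The constraints have the form (3), with $n,k\ge1$, and $f$ is a polynomial. The vector $\xi$ is Gaussian, or Student with an integer number $\nu\ge1$ of degrees of freedom. It has location $\mathfrak m$ and positive definite scatter matrix $\Sigma$. All data are rational. The integer $L\ge2$ bounds their total binary length, all degrees, and $n,m,k,|\mathcal J|,\nu$.

A polynomial with rational coefficients has *size* at most $\lambda$ if its degree is at most $\lambda$ and, after multiplication by a positive integer at most $2^\lambda$, its coefficients are integers whose moduli sum to at most $2^\lambda$. Sums, products, compositions and determinants formed from at most $\lambda$ such polynomials have size $\lambda^{O(1)}$. In $v\ge1$ variables, they can be computed by interpolation in time $\lambda^{O(v)}$.

▶ **Definition 2.** A *regular fraction* of size $\lambda$ on $X\times\mathbb R^d$ is a quotient $F=F_1/F_2$ of polynomials of size at most $\lambda$ such that $F_2\ge1$ and $|F|\le2^\lambda$ on $X\times\mathbb R^d$.

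By the quotient rule, such a function has Lipschitz constant $(2T)^{O(\lambda)}$ on $X\times[-T,T]^d$ for $T\ge1$.

## 2.2 Elliptical distributions

Write $\xi=\mathfrak m+\Lambda\xi_0$, where $\Lambda$ is the Cholesky factor of $\Sigma$ and $\xi_0$ is standard. Let $u=(u_0,\dots,u_m)$ have density $\pi^{-(m+1)/2}e^{-|u|^2}$, and put

$$Z:=(u_1,\dots,u_m)/u_0 .$$

The density of $Z$ is proportional to $(1+|z|^2)^{-(m+1)/2}$. Its coordinates are standard Cauchy variables, so $\mathbb P[|Z|>T]\le m^{3/2}/T$. The density of $\xi_0$ relative to that of $Z$ is $w(|z|^2)$, where

$$w(t)=c\,(1+t)^{\frac{m+1}2}e^{-t/2}\qquad\text{or}\qquad w(t)=c\,(1+t)^{\frac{m+1}2}(1+t/\nu)^{-\frac{m+\nu}2}.\tag{4}$$

In both cases $w\le 2^{L^{O(1)}}$ on $[0,\infty)$, and the normalizing constant $c$ is computable in time polynomial in $L$ and the number of digits.

## 2.3 Projective hypersurfaces

Let $D>d\ge3$. Let $Q$ be a complex form of degree $D$ in $t=(t_0,\dots,t_d)$ whose gradient vanishes only at the origin. Its zero set $V\subset\mathbb P^d$ is smooth, and the algebra $\mathcal A=\mathbb C[t]/(\partial_0Q,\dots,\partial_dQ)$ has dimension $(D-1)^{d+1}$.

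Let $H$ be the primitive part of $H^{d-1}(V,\mathbb C)$, with Hodge filtration $\mathcal F^\bullet$. The *Hodge norm* $\|\alpha\|$ of a class is the $L^2$ norm of its harmonic representative for the Fubini–Study metric. It is at most the $L^2$ norm of any closed representative, and $|\int_V\alpha\wedge\beta|\le\|\alpha\|\|\beta\|$.

For a form $A$ of degree $eD-d-1$, let $[A]_e\in H$ be the residue of $A\Omega/Q^e$, where $\Omega=\sum_j(-1)^jt_j\,dt_0\wedge\cdots\widehat{dt_j}\cdots\wedge dt_d$. We use four known results.

**(H1)** (Griffiths [10].) For $1\le e\le d$, the map $A\mapsto[A]_e$ takes values in $\mathcal F^{d-e}$ and identifies the degree $eD-d-1$ part of $\mathcal A$ with $\mathcal F^{d-e}/\mathcal F^{d-e+1}$. For all $e\ge2$,

$$(e-1)\Big[\sum_jB_j\,\partial_jQ\Big]_e=\Big[\sum_j\partial_jB_j\Big]_{e-1}.\tag{5}$$

In a holomorphic family $Q_s$, the derivative of $[A]_e$ for the flat (Gauss–Manin) connection is $-e[A\,\partial_sQ_s]_{e+1}$.

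**(H2)** (Carlson–Griffiths [6].) The product $\int_V[A]_e\wedge[A']_{e'}$ vanishes if $e+e'<d+1$. If $e+e'=d+1$, it equals

$$\pm\frac{(2\pi i)^{d-1}D}{(e-1)!\,(e'-1)!}\operatorname{Res}(AA'),$$

where $\operatorname{Res}:\mathcal A\to\mathbb C$ is the Grothendieck residue of $(\partial_0Q,\dots,\partial_dQ)$.

**(H3)** (Scheja–Storch [22].) Write $\partial_jQ(t)-\partial_jQ(t')=\sum_lb_{jl}(t,t')(t_l-t'_l)$ using divided differences. In any basis of $\mathcal A$, the coefficient matrix of $\det(b_{jl})\in\mathcal A\otimes\mathcal A$ is the inverse of the matrix of the pairing $\operatorname{Res}(AA')$.

**(H4)** (Simpson's estimate [24], with the constant of [21, §16].) The Higgs field $\theta$ of a polarized variation of Hodge structure of rank $h$ on $0<|s|<1$ satisfies

$$|\theta_{\partial/\partial s}|\le\frac12\binom{h+1}3^{1/2}\frac1{|s|\,|\log|s||}.$$

The flat connection is a metric connection plus $\theta+\theta^*$. Hence a nonzero flat class satisfies $|d\log\|\beta\||\le2|\theta_{\partial/\partial s}||ds|$. Suppose that a family $Q_s$ is smooth on the disc of radius $\varrho$ around $s_0$. Applying (H4) on the punctured disc of centre $s_0+\varrho/4$ and radius $\varrho/2$ gives

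$$\big|d\log\|\beta\|\big|\le12\,(\dim H)^{3/2}\,|ds|/\varrho\qquad\text{at }s_0.\tag{6}$$

# 3 Reduction of the dimension

In this section, a quantity is *moderate* if it is $(L+b)^{O(1)}$. Auxiliary parameters are chosen one after another, each of the form $2^{\pm B}$ with $B$ moderate. All constructions take time $(L+b)^{O(n+k)}$.

## 3.1 Rational building blocks

▶ **Lemma 3.** For every integer $B\ge2$, one can construct in time $B^{O(1)}$ a univariate rational function $\rho=\rho_1/\rho_2$ with the following properties. Both polynomials have size $B^{O(1)}$, the denominator is a product of factors $y+a$ with $a\ge1$, and

$$|\rho(y)-y^{-1/2}|\le2^{-B}\quad(\operatorname{Re}y\ge1),\qquad 0\le\rho(y)\le y^{-1/2}\quad(y\ge1).$$

**Proof.** Start from $y^{-1/2}=\frac2\pi\int_0^\infty(y+v^2)^{-1}dv$. The range $v>2^{B+2}$ contributes at most $2^{-B-2}$. Split the rest into $[0,1]$ and dyadic intervals. On an interval with right endpoint $\sqrt a$, expand

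$$\frac1{y+v^2}=\sum_{l\ge0}\frac{(a-v^2)^l}{(y+a)^{l+1}}.$$

The ratio has modulus at most $3/4$. Keep $O(B)$ terms, integrate them exactly, and round $2/\pi$ downwards to $O(B)$ digits. For real $y$, all terms are non-negative, which gives the one-sided bound. ◀

▶ **Lemma 4.** If $\log(1/\eta)$ is moderate, one can construct a regular fraction $\tilde w$ on $\mathbb R$ of moderate size with $\mathbb E\,|\tilde w(|Z|^2)-w(|Z|^2)|\le\eta$.

**Proof.** Let $E_B(t)=\sum_{l\le B}t^l/l!$. Comparing Taylor coefficients gives $e^tE_B(t)\ge2^B(e^t-E_B(t))$ for $t\ge0$. Thus $0\le1/E_B(t)-e^{-t}\le2^{-B}$, as in [8].

In (4), replace $e^{-t/2}$ by $1/E_B(t/2)$, replace each half-integer power $y^{l-1/2}$ by $y^l\rho(y)$, and round $c$ downwards. This gives a quotient $w_1/w_2$ with $w_2\ge1$ on $[0,\infty)$. On that half-line, both $w$ and $w_1/w_2$ lie in $[0,W]$, for some $W=2^{L^{O(1)}}$ independent of $B\ge m+1$.

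Choose $T$ with $\mathbb P[|Z|^2>T]\le\eta/(3W)$. Then choose $B$ and the rounding so that the error on $[0,T]$ is at most $\eta/3$. Put

$$\tilde w=\frac{w_1w_2}{w_2^2+\delta^2(1+w_1^2)}.$$

On $\mathbb R$, the denominator is at least $\delta^2$ and $|\tilde w|\le1/(2\delta)$. So $\tilde w$ is regular once numerator and denominator are rescaled. It lies in $[0,W]$ on $[0,\infty)$, and it is within $\eta/3$ of $w_1/w_2$ on $[0,T]$ for small $\delta$. ◀

▶ **Proposition 5.** Under Assumption 1, one can construct polynomials $\tilde q=(\tilde q_0,\dots,\tilde q_k)$, of degree at most two in $z$, and a regular fraction $F$ on $X\times\mathbb R^{k+1}$, all of moderate size, such that

$$\varphi(x)-\varepsilon/3\le\mathbb E\,F(x,\tilde q(x,Z))\le\varphi_\varepsilon(x)+\varepsilon/3\qquad(x\in X).$$

**Proof.** Let $\eta=\varepsilon/9$, and choose $T$ with $\mathbb P[|\xi_0|>T]\le\eta$. Put $\tilde q_0=|z|^2$ and $\tilde q_i(x,z)=q_i(x,\mathfrak m+\tilde\Lambda z)$, where $\tilde\Lambda$ is a rational approximation of $\Lambda$. With moderately many digits, $\tilde g_j=h_j(x,\tilde q_1,\dots,\tilde q_k)$ is within $\varepsilon/4$ of $g_j(x,\mathfrak m+\Lambda z)$ for $x\in X$ and $|z|\le T$. Let $T'\ge1$ bound all $|\tilde g_j|$ on this set.

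Define

$$\chi(t)=\tfrac12\big(1-v\rho(1+v^2)\big),\qquad v=\kappa(t-\varepsilon/2).$$

Lemma 3 gives $0\le\chi\le1$ on $\mathbb R$. Choose $\kappa$ large, and then $B$ large. Then $\chi$ is within $\eta/|\mathcal J|$ of $1$ on $[-T',\varepsilon/4]$, and within $\eta/|\mathcal J|$ of $0$ on $[3\varepsilon/4,T']$. Consequently

$$\varphi(x)-2\eta\le\mathbb E\prod_j\chi(\tilde g_j(x,\xi_0))\le\varphi_\varepsilon(x)+2\eta .$$

Take $F(x,y)=\tilde w(y_0)\prod_j\chi(h_j(x,y_1,\dots,y_k))$ and apply Lemma 4. ◀

## 3.2 An integral in $2k+2$ variables

▶ **Proposition 6.** For $F$ and $\tilde q$ as above, one can construct a regular fraction $G$ of moderate size on $X\times\mathbb R^{2k+2}$ such that

$$|\mathbb E\,G(x,C)-\mathbb E\,F(x,\tilde q(x,Z))|\le\varepsilon/3\qquad(x\in X),$$

where $C$ has independent standard Cauchy coordinates.

**Proof.** Put $\ell=k+1$. Let $A_j(x)$ and $E$ be the symmetric matrices with $u^{\mathsf T}A_j(x)u=u_0^2\,\tilde q_j(x,Z)$ and $u^{\mathsf T}Eu=u_0^2$. For $y,t\in\mathbb R^\ell$ and a large $\kappa$, set

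$$M=I-i\kappa\sum_{j=0}^kt_j\big(A_j(x)-y_jE\big),\qquad \Psi(x,y,t)=\big((M^{-1})_{00}\big)^\ell\det(M^{-1/2}).$$

The matrix $M$ is normal and its eigenvalues have real part $1$. We use the principal square root, and $|\Psi|\le1$.

Differentiate the Gaussian identity

$$\pi^{-(m+1)/2}\int e^{-u^{\mathsf T}Mu+\tau u_0}du=\det(M^{-1/2})\,e^{\tau^2(M^{-1})_{00}/4}$$

$2\ell$ times at $\tau=0$. With $\gamma=(2\ell)!/(4^\ell\ell!)$, this gives

$$\gamma\,\Psi(x,y,t)=\mathbb E\big[u_0^{2\ell}\exp\big(i\kappa u_0^2\langle t,\tilde q(x,Z)-y\rangle\big)\big].$$

Let $C=(t,t')$. Averaging over $t$ turns the exponential into $\exp(-\kappa u_0^2\|\tilde q-y\|_1)$. The vector $y=\kappa t'$ has density $(\pi\kappa)^{-\ell}\psi(y)$, where $\psi(y)=\prod_j(1+y_j^2/\kappa^2)^{-1}$. Fubini's theorem and a change of variables in $y$ yield

$$\gamma\Big(\frac{\pi\kappa^2}2\Big)^{\ell}\,\mathbb E\big[F(x,\kappa t')\Psi(x,\kappa t',t)\big]=\mathbb E\Big[(F\psi)\Big(x,\ \tilde q(x,Z)+\frac{\zeta}{\kappa u_0^2}\Big)\Big],\tag{7}$$

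where $\zeta$ is independent of $u$ and has density $2^{-\ell}e^{-\|\zeta\|_1}$.

Let $\lambda$ be the size of $F$. There is a $T$, with $\log T$ moderate, such that $\max_{x\in X}|\tilde q(x,Z)|\le T$ and $|\zeta|/u_0^2\le T$ outside an event of probability $2^{-\lambda}\varepsilon/24$. On $[-T-1,T+1]^\ell$, use the Lipschitz bound for $F$ and the inequality $1-\psi\le\ell(T+1)^2/\kappa^2$. For large $\kappa$, they place the right side of (7) within $\varepsilon/6$ of $\mathbb EF(x,\tilde q(x,Z))$.

Now replace $\det(M^{-1/2})$ by $\det\rho(M)$. This changes $\Psi$ by at most $(m+1)2^{m-B}$. The result is a quotient $\Psi_1/\Psi_2$ of polynomials, with $\Psi_2=(\det M)^\ell\det\rho_2(M)$ and $|\Psi_2|\ge1$. Its real part $\operatorname{Re}(\Psi_1\overline{\Psi_2})/|\Psi_2|^2$ is a regular fraction of moderate size.

Substitute this real part for $\Psi$ on the left of (7), and round the prefactor. The resulting integrand is $G$. Taking $B$ and the rounding precision large after $\kappa$ makes the additional error at most $\varepsilon/6$. ◀

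# 4 Rational approximation

It remains to approximate $\mathbb EG(x,C)$ by a rational function of $x$.

## 4.1 Bounding the Hodge norm

We return to the notation of Section 2.3, and put $\Phi=\sum_{j=0}^dt_j^D$. Call a monomial $t^a$ *reduced* if all $a_j\le D-2$.

For any form $Q$ of degree $D$, define Macaulay's linear map $M_v(Q)$ on forms of degree $v$ as follows. It fixes the reduced monomials. It sends any other $t^a$ to $t^at_j^{1-D}\partial_jQ/D$, where $j$ is the first index with $a_j\ge D-1$. Set

$$\Delta(Q)=\prod_{v=0}^{(d+1)(D-1)}\det M_v(Q).$$

These matrices have order $D^{O(d)}$, and $\Delta(\Phi)=1$.

Suppose that $\Delta(Q)\ne0$. Applying $M_v^{-1}$ writes every form of degree $v\le(d+1)(D-1)$ as

$$\text{a combination of reduced monomials}\ +\ \sum_jB_j\,\partial_jQ.\tag{8}$$

There is no reduced monomial of degree $(d+1)(D-1)$, so the partial derivatives of $Q$ vanish together only at the origin. The $(D-1)^{d+1}$ reduced monomials span $\mathcal A$, and therefore form a basis.

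Let $\mathcal I$ be the set of exponents $a$ of reduced monomials for which $e(a):=(d+1+\sum_ja_j)/D$ is an integer. Then $1\le e(a)\le d$. By (H1), the classes $\alpha_a=[t^a]_{e(a)}$, $a\in\mathcal I$, form a basis of $H$.

▶ **Lemma 7.** Let $\tau\ge D$. Suppose that the coefficients of $Q$ have modulus at most $2^\tau$ and that $|\Delta(Q)|\ge2^{-\tau}$. For $\beta\in H$, put $Y=(\int_V\alpha_a\wedge\beta)_{a\in\mathcal I}$. Then

$$2^{-K}\|\beta\|\le|Y|\le2^K\|\beta\|,\qquad K=\tau D^{O(d)}.$$

**Proof.** We allow $K$ to increase from line to line. By Cramer's rule, $\|M_v^{-1}\|\le2^K$. Applying (8) to the monomials $t_j^{(d+1)(D-1)}$ gives $|\nabla Q|\ge2^{-K}$ on the unit sphere of $\mathbb C^{d+1}$.

For a unit vector $t$ with $Q(t)=0$, the vector $\mathbf n=\overline{\nabla Q(t)}/|\nabla Q(t)|$ spans the normal line to $V$. For complex $|\omega|\le1$,

$$Q(t+\omega\mathbf n)=\omega|\nabla Q(t)|+O(2^K|\omega|^2).$$

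Hence, for some $\delta\ge2^{-K}$, we have $|Q(t+\omega\mathbf n)|\ge|\omega||\nabla Q(t)|/2$ whenever $|\omega|\le\delta$. The circles $|\omega|=\delta$ therefore define a map from the unit normal bundle of $V$ into $\mathbb P^d\setminus V$. Shrinking $\delta$ deforms it, within $\mathbb P^d\setminus V$, to the boundary of a tubular neighbourhood.

Pull back $t^a\Omega/Q^{e(a)}$ by this map and integrate along the circles. By the definition of the residue, the result is a closed form representing $\pm2\pi i\,\alpha_a$. Its pointwise norm is at most $2^K$, because $1/|Q|$ on the circles and the derivative of $\mathbf n$ satisfy such bounds. The volume of $V$ is $D\operatorname{vol}(\mathbb P^{d-1})$. Thus $\|\alpha_a\|\le2^K$, which proves the upper bound.

The matrix $S=(\int_V\alpha_a\wedge\alpha_{a'})$ consequently has norm at most $2^K$. Group its rows and columns by $e(a)$ and $e(a')$. By (H2), it is block anti-triangular, and its anti-diagonal blocks are explicit multiples of blocks of the residue pairing.

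That pairing is graded, so (H3) gives the inverse of each block. Its entries are obtained by reducing $\det(b_{jl})$ through (8) in each set of variables, and so they are at most $2^K$. Back substitution through the $d$ blocks gives $\|S^{-1}\|\le2^K$. Finally, $\beta=\sum_a(S^{-1}Y)_a\alpha_a$, whence $\|\beta\|\le2^K|Y|$. ◀

## 4.2 A least squares scheme

▶ **Proposition 8.** Let $G$ be a regular fraction of size $\lambda$ on $X\times\mathbb R^d$, where $n,d\ge1$ and $\lambda\ge n+d+b$. Let $C$ have $d$ independent standard Cauchy coordinates. In time $\lambda^{O(nd)}$, one can compute polynomials $R_1,R_2$ of size $\lambda^{O(d)}$ such that $R_2\ge1$ on $\mathbb R^n$ and

$$\big|R_1(x)/R_2(x)-\mathbb E\,G(x,C)\big|\le2^{-b}\qquad(x\in X).$$

**Proof.** By adding dummy variables, we may assume that $d$ is odd and at least $3$. The letter $K$ denotes a bound of the form $\lambda^{O(d)}$, which may increase from line to line. It never depends on $x$ or on the truncation order $J$ introduced below.

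▷ **Claim 1.** It suffices to approximate $\int_{\mathbb S^d}P/(\Phi+\Theta)\,d\sigma$. Here $\sigma$ is surface measure, and $P(x,t)$, $\Theta(x,t)$ have size $\lambda^{O(1)}$. They are forms in $t$ of degrees $D-d-1$ and $D$, with $D$ even, and $\Theta\ge0$ on $X\times\mathbb R^{d+1}$.

Write $G=G_1/G_2$ and $G_3=G_2\prod_{j=1}^d(1+t_j^2)$. Then $\mathbb EG=\pi^{-d}\int_{\mathbb R^d}G_1/G_3$. Choose an even $D=O(\lambda)$ with $D\ge\deg G_1+\deg G_3+d+1$.

Replacing $G_3$ by $G_3+\delta\Phi(1,t)$ multiplies the integrand by a factor in $[0,1]$ which is at least $1-\delta\Phi(1,t)$. For every $T\ge1$, the expectation changes by at most

$$2^\lambda\big(d/T+\delta(d+1)T^D\big).$$

This is below $2^{-b-1}$ for suitable $T$ and $\delta$ with $\log(1/\delta)=\lambda^{O(1)}$.

Let $P$ and $\Theta$ be the homogenizations in $t$ of $G_1/\delta$ and $G_3/\delta$ to the stated degrees. The quotient $P/(\Phi+\Theta)$ is even and homogeneous of degree $-d-1$. By central projection, the modified expectation is $\frac12\pi^{-d}\int_{\mathbb S^d}P/(\Phi+\Theta)\,d\sigma$. This proves the claim.

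Choose a positive integer $r=\lambda^{O(1)}$ such that $\Theta\le(2^r-1)\Phi/2$ on $X\times\mathbb S^d$. Define

$$Q_s=\Phi+\frac{s-1}{2^r-1}\,\Theta,\qquad Y_a(x,s)=\int_{\mathbb S^d}\frac{t^a}{Q_s^{e(a)}}\,d\sigma\quad(a\in\mathcal I).$$

For $\operatorname{Re}s>0$, we have $\operatorname{Re}Q_s\ge\Phi/2\ge\frac12(d+1)^{-D/2}$ on the real sphere. Hence

$$Y(x,\cdot)\text{ is holomorphic and bounded by }2^K\text{ on }\{\operatorname{Re}s>0\}.\tag{9}$$

Every monomial of $P=\sum_aP_a(x)t^a$ is reduced and has $e(a)=1$. The integral in Claim 1 is therefore $\sum_aP_a(x)Y_a(x,2^r)$.

▷ **Claim 2.** Write $\Delta(x,s)=\Delta(Q_s)$. There is a matrix $N(x,s)$ of polynomials such that

$$\Delta\,\partial_sY=NY.\tag{10}$$

Both $\Delta$ and the entries of $N$ have size at most $K$ and are computable in time $\lambda^{O(nd)}$. Where $\Delta\neq0$, the local solutions of (10) are exactly the vectors $(\int\alpha_a\wedge\beta)_a$ with $\beta$ flat.

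The derivative of $\alpha_a$ is $-e(a)[t^a\partial_sQ_s]_{e(a)+1}$. Use (8) and (5) alternately to lower the pole order to one. This expresses the derivative in the basis $(\alpha_a)$. Each $M_v^{-1}$ is used at most once, so multiplication by $\Delta$ clears the denominators. This defines $N$ and gives the size and time bounds. The description of the solutions follows because the cup product on $H$ is non-degenerate.

Integrals over $\mathbb S^d$ also satisfy (5). Indeed, the field $(B_j/Q_s^{e-1})_j$ on $\mathbb R^{d+1}\setminus\{0\}$ is homogeneous of degree $-d$. It has the same flux through all centred spheres, so its divergence has integral zero over $\mathbb S^d$. Thus $Y$ satisfies (10) where $\Delta\ne0$. Since $\Delta(x,1)=1$, it does so on the whole half-plane by continuity. This proves the claim.

The initial value does not depend on $x$. Integrating $t^ae^{-\Phi}$ in polar coordinates gives

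$$Y_a(x,1)=\frac D{\Gamma(e(a))}\prod_{j=0}^d\frac2D\,\Gamma\Big(\frac{a_j+1}D\Big)$$

if all $a_j$ are even, and $0$ otherwise. These numbers are computable in time polynomial in $D$ and the number of digits.

*The scheme.* Consider the discs

$$\mathbb D_l=\{|s-2^l|\le2^{l-1}\}\quad(0\le l\le r),\qquad \mathbb D'_l=\{|s-\tfrac54 2^l|\le2^{l-2}\}\quad(0\le l<r).$$

We have $\mathbb D_l'\subset\mathbb D_l\cap\mathbb D_{l+1}$. On each disc, we expand polynomials in the variable $(s-\text{centre})/\text{radius}$.

Let $\mathsf c$ be the real coefficient vector of polynomials $y_l:\mathbb D_l\to\mathbb C^{\mathcal I}$ of degree less than $J$. Let $\mathsf B(x)\mathsf c$ be the vector listing

- the coefficients of $\Delta y_l'-Ny_l$ on each $\mathbb D_l$;
- the coefficients of $y_l-y_{l+1}$ on each $\mathbb D'_l$;
- the value $y_0(1)$.

Then $\mathsf B(x)$ is a matrix of polynomials in $x$. Let $\mathsf a$ be zero in the first two groups and, in the third, a rational vector within $2^{-J}$ of $Y(x,1)$.

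▷ **Claim 3.** For $x\in X$, let $\mathsf c^*$ consist of the Taylor polynomials of $Y(x,\cdot)$ at the points $2^l$. Then

$$|\mathsf c^*|\le2^K,\qquad|\mathsf B(x)\mathsf c^*-\mathsf a|\le J2^{K-J}.$$

By (9), $Y$ is holomorphic and bounded on the open disc with the same centre as $\mathbb D_l$ and twice the radius. Its $j$-th Taylor coefficient is thus at most $2^{K-j}$. The truncation error and its derivative are at most $J2^{K-J}$ on $\mathbb D_l$. By (10), the polynomials in the first two groups satisfy the same bound on their discs, after increasing $K$. Parseval's identity transfers this bound to their coefficients.

▷ **Claim 4.** For every $x\in X$ and every $\mathsf c$,

$$|y_r(2^r)|\le J\,2^K\,|\mathsf B(x)\mathsf c|.\tag{11}$$

Fix $x$, and let $s_1,\dots,s_\mu$, with $\mu\le K$, be the zeros of $\Delta(x,\cdot)$ counted with multiplicity. We construct a path avoiding them. The path depends on $x$, but it serves only in the proof of (11).

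Since $\Delta(x,1)=1$ and $\Delta$ has size at most $K$, there is a $\delta_0\in[2^{-K},1/8]$ such that no zero lies within $2\delta_0$ of $1$. Put $\delta_1=\delta_0/(2\mu+2)$. By the pigeonhole principle, we can choose $\eta\in[0,\delta_0]$ and $\varrho\in[\frac14,\frac12]$ such that the line $\operatorname{Im}s=\eta$ and the circle $|s-2^r|=\varrho$ are at distance at least $\delta_1$ from all zeros.

Let $\mathcal C$ go from $1$ to $1+i\eta$, follow the line until it meets the circle, and then go once around the circle. Its length is at most $2^r+5$. Along it,

$$|\Delta(x,s)|=\prod_j\frac{|s-s_j|}{|1-s_j|}\ge\Big(\frac{\delta_1}{\delta_1+2^{r+1}}\Big)^\mu\ge2^{-K}.\tag{12}$$

The part of $\mathcal C$ inside any disc of radius $v$ has length $O(v)$. Summing over dyadic annuli around each zero gives

$$\int_{\mathcal C}\frac{|ds|}{\min_j|s-s_j|}\le\sum_j\int_{\mathcal C}\frac{|ds|}{|s-s_j|}=O\big(\mu\,(r+\log(1/\delta_1))\big)\le K.$$

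By (6), the Hodge norm of a flat class changes by a factor of at most $2^K$ along any part of $\mathcal C$. By (12), Lemma 7 applies at every point of $\mathcal C$ with $\tau=\lambda^{O(d)}$. Claim 2 now shows that every transition matrix of (10) along $\mathcal C$ has norm at most $2^K$.

Define $y$ along $\mathcal C$ by starting with $y_0$ and switching from $y_l$ to $y_{l+1}$ at the point $\frac542^l+i\eta\in\mathbb D_l'$. Each $y_l$ is used only inside $\mathbb D_l$. By the Cauchy–Schwarz inequality, the initial value of $y$, its jumps, and $\Delta y'-Ny$ are all bounded by $\sqrt{J+K}\,|\mathsf B(x)\mathsf c|$.

Variation of constants, together with (12), gives $|y|\le J2^K|\mathsf B(x)\mathsf c|$ on $\mathcal C$. On the circle we have $y=y_r$, so the maximum principle yields (11).

*Conclusion.* Let $\hat{\mathsf c}(x)$ minimize $|\mathsf B(x)\mathsf c-\mathsf a|^2+4^{-J}|\mathsf c|^2$. Explicitly,

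$$\hat{\mathsf c}=(I+4^J\mathsf B^{\mathsf T}\mathsf B)^{-1}\,4^J\mathsf B^{\mathsf T}\mathsf a .\tag{13}$$

Comparison with $\mathsf c^*$ and Claim 3 give $|\mathsf B(\hat{\mathsf c}-\mathsf c^*)|\le J2^{K-J}$. The last polynomial of $\mathsf c^*$ takes the value $Y(x,2^r)$ at $2^r$. Claim 4, applied to $\hat{\mathsf c}-\mathsf c^*$, therefore gives

$$|\hat y_r(2^r)-Y(x,2^r)|\le J^22^{K-J}\qquad(x\in X).$$

Take $J=\lambda^{O(d)}$ large enough, and multiply $\sum_aP_a(x)\hat y_{r,a}(2^r)$ by a rational approximation of $\frac12\pi^{-d}$ to $J$ digits. The result is within $2^{-b}$ of $\mathbb EG(x,C)$.

By Cramer's rule in (13), it is a quotient $R_1/R_2$ with

$$R_2=\det(I+4^J\mathsf B^{\mathsf T}\mathsf B)\ge1.$$

The order of this matrix and the sizes of its entries are $\lambda^{O(d)}$. The size and time bounds follow. ◀

## 4.3 Approximation and optimization of the probability function

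▶ **Theorem 9.** Let Assumption 1 hold, and let $\varepsilon=2^{-b}$. In time $(L+b)^{O(nk)}$, one can compute polynomials $R_1,R_2$ of size $(L+b)^{O(k)}$, with $R_2\ge1$, such that $R=R_1/R_2$ satisfies

$$\varphi(x)-\varepsilon\le R(x)\le\varphi_\varepsilon(x)+\varepsilon\qquad\text{for all }x\in X.\tag{14}$$

**Proof.** Apply Propositions 5 and 6, and then Proposition 8 with $d=2k+2$ and $b+2$ digits. ◀

▶ **Theorem 10.** Let Assumption 1 hold, and let $\varepsilon=2^{-b}$. There is a deterministic algorithm, running in time $(L+b)^{O(nk)}$, that either correctly declares (2) infeasible or returns a rational $\hat x\in X$ with

$$\varphi_\varepsilon(\hat x)\ge p-\varepsilon,\qquad f(\hat x)\le\inf\{f(x):x\in X,\ \varphi(x)\ge p\}+\varepsilon .$$

The same holds for problems with up to $L$ probability constraints, each with its own $k$ quadratic functions and its own safety level.

**Proof.** Compute $R$ with tolerance $\varepsilon/4$. By (14), the set

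$$\mathcal S=\{x\in X:\ R_1(x)\ge(p-\varepsilon/4)R_2(x)\}$$

contains every feasible point.

Given at most $\lambda$ polynomial inequalities of size $\lambda$ in $n$ variables, one can decide solvability and compute $\lambda$ digits of a solution in time $\lambda^{O(n)}$; see [3, Chapter 13] and [20]. We use this with $\lambda=(L+b)^{O(k)}$.

If $\mathcal S$ is empty, declare infeasibility. Otherwise, bisection on the value of $f$ locates a point $x^*\in\mathcal S$ with $f(x^*)\le\min_{\mathcal S}f+\varepsilon/2$. The functions $f$ and $R$ are $2^{O(\lambda)}$-Lipschitzian on $X$. We can therefore round $x^*$ to a rational $\hat x\in X$ while changing both by at most $\varepsilon/4$. Then (14) gives $\varphi_\varepsilon(\hat x)\ge p-3\varepsilon/4$.

With several probability constraints, use one polynomial inequality for each. ◀

The relaxation $\varphi_\varepsilon$ cannot be omitted from (14) in general, since $g(x,z)=x_1$ makes $\varphi$ discontinuous. A condition on each component separately removes it.

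▶ **Corollary 11.** In addition to Assumption 1, suppose that

$$\max_{|z-\mathfrak m|\le1}|g_j(x,z)|\ge2^{-L}\qquad(x\in X,\ j\in\mathcal J).\tag{15}$$

Then Theorems 9 and 10 hold with $\varphi$ in place of $\varphi_\varepsilon$. In particular, $\sup_X|R-\varphi|\le2^{-b}$.

**Proof.** Choose a ball $\mathcal B$ centred at $\mathfrak m$, of radius between $1$ and $2^{(L+b)^{O(1)}}$, with $\mathbb P[\xi\notin\mathcal B]\le\varepsilon/4$. For a polynomial $g$ of degree at most $2L$ and a measurable $E\subset\mathcal B$ of positive volume, the Brudnyi–Ganzburg inequality [5] states that

$$\sup_{\mathcal B}|g|\le(4m\operatorname{vol}\mathcal B/\operatorname{vol}E)^{2L}\sup_E|g|.$$

By (15), the set $\{z\in\mathcal B:|g_j(x,z)|\le\eta\}$ thus has volume at most $4m\operatorname{vol}(\mathcal B)(2^L\eta)^{1/(2L)}$. The density of $\xi$ is at most $2^{L^{O(1)}}$. Hence $\varphi_\eta\le\varphi+\varepsilon/2$ on $X$, for some $\eta\le\varepsilon/2$ with $\log(1/\eta)=(L+b)^{O(1)}$. Apply both theorems with tolerance $\eta$. ◀

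# 5 Optimality of the exponents

One might hope for the exponent $n+k$ in Theorem 10. The product appears because one real decision can encode a number of discrete choices proportional to $k$, and the random vector can check them two decisions at a time.

## 5.1 Simulating powers by quadratic inequalities

▶ **Lemma 12.** Let $N\ge2$, $M=2N$ and $\omega=2^{-B}$ with $B\ge1$. In time $(N+B)^{O(1)}$, one can write eight quadratic inequalities in the variables $t=z_1,z_2,\dots,z_M,\alpha,\beta,\gamma$ with the following properties.

1. All solutions are bounded by $2^{N^{O(1)}}$ and satisfy $|z_a-t^a|\le\omega$ for all $a$.
2. For fixed $|t|\le N$, the solution set in the other variables has volume between $(1-\omega)v$ and $(1+\omega)v$. The number $v\ge2^{-(N+B)^{O(1)}}$ is explicit and independent of $t$.

Both properties persist when the inequalities are relaxed by any amount up to some $\varepsilon_0\ge2^{-(N+B)^{O(1)}}$.

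**Proof.** Put $T=4MN^{2M}$. With unmarked sums running over $1\le a<M$, impose

$$|\alpha-t^2|\le\eta',\qquad\Big|\beta-\sum z_az_{a+1}\Big|\le\eta',\qquad\Big|\gamma-\sum z_a^2\Big|\le\eta',$$

$$\sum_{a=1}^Mz_a^2\le T,\qquad\sum z_{a+1}^2-2t\beta+\alpha\gamma\le\eta^2 .$$

The last left side differs from $E=\sum(z_{a+1}-tz_a)^2$ by $O(T\eta')$. Choose $\eta$ so small that $E\le2\eta^2$ and $t^2\le T+1$ force $|z_a-t^a|\le\omega$. For $|t|\le N$, the bound by $T$ then follows from $E\le2\eta^2$.

For fixed $t$, the map $(z_2,\dots,z_M)\mapsto(z_{a+1}-tz_a)_a$ has Jacobian one. So the volume is $(2\eta')^3$ times that of a ball in $\mathbb R^{M-1}$ of squared radius $\eta^2+O(T\eta')$. Let $v$ be the value for radius $\eta$. It suffices to take $\eta'$ a small multiple of $\omega\eta^2/(MT)$, and $\varepsilon_0$ a small multiple of $\omega\eta'$. ◀

## 5.2 Lower bounds

The exponential time hypothesis (ETH) asserts that, for some $c_1>0$, 3-SAT in $v$ variables cannot be decided in time $O(2^{c_1v})$.

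▶ **Theorem 13.** There are constants $c>0$ and $k_0$ such that the following holds for each fixed $k\ge k_0$. Consider instances with Gaussian $\xi$ and one probability constraint, made of $k$ inequalities that are quadratic in $z$ and affine in $x$.

1. Under ETH, for no fixed $n\ge2$ can the task of Theorem 10 be performed in time $O((L+b)^{cnk})$.
2. Unconditionally, for $n=1$ there are instances with $L+b$ arbitrarily large for which every rational function satisfying (14) has degree at least $(L+b)^{ck}$.

**Proof.** Put $\kappa=\lfloor(k-23)/18\rfloor$. Take a graph on $\{0,\dots,N-1\}$, with $N\ge n$. We encode the existence of a clique of size $n\kappa$. After rescaling, the decisions are $x_0,\dots,x_{n-1}\in[0,N^\kappa]$.

Let $\ell_0,\dots,\ell_{n-1}$ be the Lagrange polynomials for the nodes $0,\dots,n-1$. Let $\mathcal E$ be the bivariate polynomial interpolating the adjacency matrix, with zero diagonal. Introduce two *index* variables $t_0,t_0'$ and $2\kappa$ *vertex* variables $t_l,t'_l$, $1\le l\le\kappa$. Impose:

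- **(a)** $\prod_{a=0}^{N-1}((t-a)^2-\delta^2)\le0$ for each vertex variable $t$, and the same with $n$ in place of $N$ for the index variables;
- **(b)** $\big|\sum_ix_i\ell_i(t_0)-\sum_{l=1}^\kappa N^{l-1}t_l\big|\le1/3$, and the same for the primed variables;
- **(c)** $\sum\mathcal E(t,\tilde t)\ge\binom{2\kappa}2-\frac12$, the sum being over unordered pairs of vertex variables.

Condition (a) describes congruent cubes of side $2\delta$ around integer points. Choose $\delta\le1/10$ so that, on the doubled cubes, the left sides of (b) and (c) are within $1/20$ of their values at the centres, for all $x$.

Apply Lemma 12 to each of the $2\kappa+2$ variables, and replace each power $t^a$ in (a)–(c) by the corresponding $z_a$. Every monomial involves at most two of these variables, so the inequalities become quadratic in $z$. They are affine in $x$. Their number is $9(2\kappa+2)+5\le k$, and we repeat one if necessary.

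Choose $\omega$ small. The substitution changes (a)–(c) by at most $2^{N^{O(1)}}\omega$. In (a), every factor except that of the nearest node is at least $1/5$. Thus the perturbed condition (a) lies between two unions of cubes, with the same centres, whose sides are as close to $2\delta$ as we wish.

Let $\xi$ be centred Gaussian with covariance $\sigma^2I$, where $\sigma$ is so large that its density is nearly constant on the bounded solution set. Lemma 12 then gives an explicit $W>0$ with the following property. The solutions of (a) and of the auxiliary inequalities lying above any one cube have probability between $(1-\frac1{4n^2})W$ and $(1+\frac1{4n^2})W$. This remains true after relaxation by a sufficiently small $\varepsilon=2^{-b}<W/10$.

All parameters need polynomially many digits. Hence $L+b$ and the construction time are $O(N^{c_2})$, where $c_2$ is absolute and the implied constant depends on $n,k$.

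Suppose that there is a clique of size $n\kappa$. Split it into $n$ groups, and let $x_i$ be the integer whose base $N$ digits are the vertices of the $i$-th group. For each ordered pair $i\ne i'$, conditions (b) and (c) hold above one whole cube. Thus

$$\varphi(x)\ge\big(n(n-1)-\tfrac14\big)W.$$

Conversely, fix any $x$. Each $x_i$ is at distance less than $1/2$ from at most one integer. Even after relaxation, each pair of indices $(i,i')$ therefore contributes at most one cube. It does so only if the $2\kappa$ digits read from $x_i$ and $x_{i'}$ are pairwise adjacent, which excludes $i=i'$. If all $n(n-1)$ remaining pairs contribute, the digits form a clique of size $n\kappa$. In the absence of such a clique, therefore,

$$\varphi_\varepsilon(x)\le\big(n(n-1)-\tfrac34\big)W\qquad\text{for all }x.$$

Take a rational $p$ within $W/10$ of $(n(n-1)-\frac12)W$. An algorithm as in Theorem 10 returns a point exactly when the clique exists.

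Under ETH, there is a $c_0>0$ such that, for each sufficiently large fixed $\kappa'$, cliques of size $\kappa'$ cannot be detected in time $O(N^{c_0\kappa'})$; compare [7]. Indeed, ETH implies an exponential lower bound for 3-colouring graphs with $v$ vertices [13]. Listing the proper colourings of $\kappa'$ groups of vertices reduces that problem to clique detection with $N\le\kappa'3^{\lceil v/\kappa'\rceil}$. Taking $\kappa'=n\kappa$, with $k_0$ large and $c$ small, proves the first assertion.

For the second, keep only $t_1,\dots,t_\kappa$, condition (a), and $|x-\sum_lN^{l-1}t_l|\le1/3$. The same construction, with its corresponding $W$, gives $\varphi\ge3W/4$ at the integers $0,\dots,N^\kappa-1$, and $\varphi_\varepsilon=0$ at the half-integers. If $R$ satisfies (14), then $R-W/2$ has at least $N^\kappa$ zeros. Its degree is thus at least $N^\kappa$, which exceeds $(L+b)^{ck}$ for small $c$ and large $N$. ◀

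# 6 Illustrative examples

## 6.1 Quadratic systems

For fixed $n$ and $k$, and polynomial data with rational coefficients, Theorem 10 solves the Gaussian problem [1, (70)] globally in time polynomial in the input size and the number of digits. The dimension of $\xi$ is arbitrary. Condition (15) holds whenever $|g_j(x,\mathfrak m)|\ge2^{-L}$ on $X$, as in the numerical example of [1].

▶ **Example 14.** Let $\xi$ be standard Gaussian in $\mathbb R^2$, and let $g(x,z)=(z_1-1)(z_2-1)-x$. For $0<x<1$, the set $\{(u,v)\in(0,1]^2:uv\le x\}$ has area $x+x\log(1/x)$. Hence

$$\varphi(x)-\varphi(0)\ge c\,x\log(1/x)$$

for some $c>0$, and $\varphi$ is not Lipschitzian at $0$. These data satisfy [1, (65)] near $0$, so the Lipschitz assertion of [1, Corollary 32] needs a further hypothesis. Corollary 11 applies on all of $[-1,1]$.

## 6.2 Polynomial systems

Taking $k=m$ and $q_i=z_i$ gives time $(L+b)^{O(nm)}$ for arbitrary polynomial inequalities. This is the same order of exponent as in the classical bound for the robust problem, with $n$ existential and $m$ universal variables [3, Chapter 14].

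## 6.3 Concluding observations

Under (15), running the algorithm at level $p+\varepsilon$ either shows that this level is unattainable or returns a decision that is exactly feasible at level $p$. Its cost exceeds the optimal cost at level $p+\varepsilon$ by at most $\varepsilon$.

The results do not decide exact feasibility at a prescribed level, which would require comparing an integral with a rational number. The constants in the exponents are large, and we make no claim of practical efficiency.
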